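# Damping versus Conditioning in the Approximate Diagonalization of HiPPO

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal state-space model can be initialized by perturbing the $n\times n$ HiPPO-LegS matrix and diagonalizing the result. This "perturb-then-diagonalize" (PTD) method was introduced to avoid the sharp resonances of the S4D initialization. We determine how the size $\epsilon$ of the perturbation, the eigenvector condition number $\kappa$, and the damping of the poles limit one another.

Our main result holds for arbitrary perturbations. If all poles in a band around a frequency $\omega\ge n/4$ have damping at least $h$, where $h\ll\omega$, then $\ln\kappa$ is at least about $(h-\epsilon)\ln(1+n^2/\omega^2)$. An explicit construction shows that the leading constant is sharp. It follows that for fixed $\epsilon>0$ and $p>2$, the smallest quality factor compatible with $\kappa\le n^p$ is asymptotic to $\gamma_0\, n/(p\ln n)$, where $\gamma_0\approx0.805$.

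If the poles must be real, then no perturbation of norm $o(n)$ improves the growth rate $(3+2\sqrt2)^n$ of exact diagonalization. If the poles are unconstrained, then the optimal $\kappa$ has order $n^2/(\epsilon\ln(n^2/\epsilon))$ whenever $1\le\ln(n^2/\epsilon)\le n/2$.

## 1 Introduction

State-space models (SSMs) process long sequences with linear systems $x'=Ax+Bu$, $y=Cx+Du$. The HiPPO-LegS matrix $A_H$ [5] is a standard initialization of $A$, and it underlies the S4 model [6]. Diagonal state matrices are cheaper to use, but the eigenvectors of $A_H$ are exponentially ill-conditioned. The S4D model [7] therefore replaces $A_H$ by a normal matrix that differs from it by rank one.

Yu, Nigmetov, Morozov, Mahoney, and Erichson [15] showed that this replacement harms robustness. The S4D poles have real part $-1/2$ and frequencies up to order $n^2$, and they produce narrow spikes in the transfer function. As a remedy, [15] proposes to diagonalize $A_H+E$ for a small matrix $E$, chosen numerically to balance $\|E\|$ against the eigenvector condition number.

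After diagonalization, each state is still a resonator. A state with pole $\lambda$ has a peak gain that is $|\lambda|/|\mathrm{Re}\,\lambda|$ times its gain at frequency zero. Poles near the imaginary axis also make an SSM sensitive to changes in its parameters [16]. We are thus faced with two extremes. The HiPPO matrix has no resonance and exponentially bad eigenvectors, while the S4D matrix has orthogonal eigenvectors and very sharp resonances. In this paper, we ask what a small perturbation can achieve between them.

Approximate diagonalization originates with Davies [3]. Banks, Kulkarni, Mukherjee, and Srivastava [1] proved a general upper bound, which gives $\kappa=\mathcal O(n^{7/2}/\epsilon)$ for HiPPO. They also proved a lower bound for a Jordan block of fixed size as $\epsilon\to0$. Colbrook [2] recently gave a deterministic regularization for general matrices. These results impose no damping constraint on the poles.

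The closest work on restricted poles studies different quantities. Mehrmann and Xu [11] analyze the conditioning of pole placement, where the perturbation is a rank-one feedback. Ran-Milo et al. [13] prove that real diagonal SSMs need exponentially large dimension or parameters to reproduce certain impulse responses. Liu et al. [10] study the Gram matrix of the modes of a diagonal SSM. To our knowledge, none of the trade-offs below was previously known.

**Contribution.** We prove the following results.

1. We give a lower bound on the condition number of any perturbed HiPPO matrix whose poles are damped near a frequency $\omega\ge n/4$ (section 3.2). We also give an explicit rank-one perturbation that, after a shift, matches it (section 3.3).
2. We find the optimal condition number without constraints on the poles, up to universal constants, for $1\le\ln(n^2/\epsilon)\le n/2$ (section 4.1). The formula accounts for two numerical observations of [15] (section 5).
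3. In the same range, we find the leading term of the logarithm of the optimal condition number when the quality factor is at most $Q$ and $Q$ is large (section 4.2).
4. For real poles and $\epsilon\le n^2$, we show that the optimal condition number is exponential in $\min\{n,n^2/\epsilon\}$. We find the exact rate when $\epsilon=o(n)$ (section 4.3).

## 2 Preliminaries and notation

Let $a_j=j-1/2$ and $b_j=\sqrt{2j-1}$ for $1\le j\le n$, so that $\|b\|^2=\sum_j2a_j=n^2$. The HiPPO-LegS matrix is
$$A_H=-T-\tfrac12I,\qquad T_{jk}=\begin{cases}b_jb_k,&j>k,\\ a_j,&j=k,\\ 0,&j<k.\end{cases}$$
We have $T+T^\top=bb^\top$ and $n^2/2\le\|T\|\le n^2$. The matrix $N=T-\frac12bb^\top$ is skew-symmetric, and $-N-\frac12I$ is the S4D matrix.

Norms are 2-norms, and a scalar $z$ also stands for $zI$. We write $\mathbb D(z,r)$ for an open disk. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

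Let $\kappa_{\rm eig}(M)$ be the infimum of $\|V\|\|V^{-1}\|$ over eigenvector matrices $V$ of $M$. It is infinite if $M$ is not diagonalizable. We use two standard bounds:
$$\|(z-M)^{-1}\|\le\frac{\kappa_{\rm eig}(M)}{\operatorname{dist}(z,\Lambda(M))},\qquad \kappa_{\rm eig}(M)\le\sum_j\frac{\|p_j\|\|r_j\|}{|r_j^\top p_j|}.\tag{1}$$
Here $\Lambda(M)$ is the spectrum. In the second bound, $M$ has simple eigenvalues with right and left eigenvectors $p_j$ and $r_j^\top$.

A pole $\lambda$ has *damping* $-\mathrm{Re}\,\lambda$ and *frequency* $\mathrm{Im}\,\lambda$. A matrix is *stable* if all its poles have positive damping. Its *quality factor* is then $\max_\lambda|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|$. With $E$ ranging over $\mathbb C^{n\times n}$, we define
$$K(n,\epsilon)=\inf\{\kappa_{\rm eig}(A_H+E):\|E\|\le\epsilon\}.$$
We define $K(n,\epsilon,Q)$ in the same way, but require $A_H+E$ to be stable with quality factor at most $Q$. The case $Q=0$ is that of real poles. Finally, we set
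$$L=\ln(n^2/\epsilon),\qquad \Delta(\omega)=\ln(1+n^2/\omega^2).$$

## 3 Theory of damping in perturbed HiPPO initializations

### 3.1 A scalar description of the HiPPO matrix

Our analysis uses the classical characteristic function of $T$ and its phase density:
$$\Theta(z)=\prod_{j=1}^n\frac{z-a_j}{z+a_j},\qquad D(y)=\sum_{j=1}^n\frac{2a_j}{a_j^2+y^2}.$$
After a shift by $1/2$, the same product appears in [15, Lemma 1]. Let $k(z)=(z+T^\top)^{-1}b$ and $\ell(z)=(z+T)^{-1}b$. The following elementary facts are proved in Appendix A.

**Lemma 1.** Let $z=x+iy$ with $x>0$.

(a) We have $(z-T)k=(z-T^\top)\ell=\Theta b$, $\ b^\top k=1-\Theta$, $\ \ell^\top k=\Theta'$, and $\|k\|^2=\|\ell\|^2=(1-|\Theta|^2)/(2x)$. For $f\in\mathbb C^n$, we have $\int_{\mathbb R}|f^*k(it)|^2dt=2\pi\|f\|^2$, and likewise for $\ell$.

(b) We have $-\ln|\Theta(z)|\ge xD(|z|)$. If $y\neq0$, then $-\ln|\Theta(z)|\le(1+x^2/y^2)\,xD(|z|)$.

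(c) For $t>0$, the function $D$ is decreasing, and
$$\frac{n^2}{n^2+t^2}\le D(t)\le\frac{n^2}{t^2},\qquad |D'(t)|\le\frac{2D(t)}t,\qquad |D(t)-\Delta(t)|\le\frac2t.$$

(d) As rational functions, $\det(z-T)/\det(z-N)=2/(1+\Theta(-z))$. The number of eigenvalues $i\nu$ of $N$ with $\nu$ in a bounded interval $J$ differs from $\frac1{2\pi}\int_JD$ by at most $1$.

### 3.2 A lower bound on the cost of damping

A perturbation of norm $\epsilon$ can add damping $\epsilon$ without changing the eigenvectors, by shifting the matrix. Our main theorem says that further damping costs an exponential factor in the condition number.

**Theorem 1.** There is a universal constant $C$ with the following property. Let $\tau\in(0,1)$, $\omega\ge n/4$, $0<h\le\tau^4\omega$, and $\|E\|\le\epsilon$. Suppose that $A_H+E$ has no eigenvalue $\lambda$ with
$$|\mathrm{Im}\,\lambda-\omega|<2\tau\omega\quad\text{and}\quad\mathrm{Re}\,\lambda>-h.$$
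Then
$$\ln\kappa_{\rm eig}(A_H+E)\ \ge\ \big((1-C\tau)h-\epsilon\big)\,\Delta(\omega)-\ln(C/\tau).$$

The proof is in Appendix B. The difficulty is that $E$ may have full rank, and $\|E\|$ may far exceed the spacing of the poles. We therefore apply the same perturbation to HiPPO and to S4D, and study the ratio of the two characteristic polynomials.

Near $i\omega$, the perturbed S4D matrix still has about $\Delta(\omega)/2\pi$ eigenvalues per unit of frequency. These are poles of the ratio. By hypothesis, there are no zeros nearby to cancel them. The ratio therefore decays at the exponential rate $\Delta(\omega)$ as one moves past these poles, which forces a large resolvent.

### 3.3 An explicit perturbation that attains the bound

**Theorem 2.** Let $0<\rho\le1/100$ and $R=400\big(n+n^2/\ln(1/\rho)\big)$. Define the rank-one matrix
$$E_\rho=-i\rho R^2(R+T)^{-1}bb^\top(R+T)^{-1}.$$
Then $\|E_\rho\|\le\rho R/2$ and $\kappa_{\rm eig}(A_H+E_\rho)\le C/\rho$. Every eigenvalue of $A_H+E_\rho$ has the form $-\frac12-x+i\omega$ with $x>0$. If $x\le|\omega|$, then
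$$(1+x^2/\omega^2)\,x\,\Delta(\omega)\ge\ln(1/\rho)-5.\tag{2}$$

The proof is in Appendix C. The construction is an analogue of the familiar corner perturbation of a Jordan block. Up to sign and a shift, it moves the eigenvalues close to the solutions of $\Theta=i\rho$. Passing from the zeros of $\Theta$ to such points is known as a Frostman shift (see [12]). The two resolvent factors in $E_\rho$ save a logarithm in its norm.

Roughly, Theorem 1 says that some pole near the frequency $\omega$ has damping at most $\epsilon+\ln\kappa/\Delta(\omega)$, as long as this number is small compared with $\omega$. By (2), the matrix $A_H+E_\rho-\epsilon I$ reaches that damping at all such frequencies simultaneously.

## 4 Optimal perturbations of the HiPPO initialization

### 4.1 Unconstrained poles

We first determine the trade-off that [15] explores by gradient descent.

**Theorem 3.** If $1\le L\le n/2$, then
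$$c\,\frac{n^2}{\epsilon\ln(n^2/\epsilon)}\le K(n,\epsilon)\le C\,\frac{n^2}{\epsilon\ln(n^2/\epsilon)}.$$
The upper bound is achieved by a rank-one $E$ for which $A_H+E$ is stable.

The proof is in Appendix D. In this range, the general bound quoted in [15, Theorem 5] can thus be improved for HiPPO by a factor of order $n^{3/2}L$, and by no more.

### 4.2 Poles with a bounded quality factor

A bound $Q$ on the quality factor requires damping $\omega/Q$ at frequency $\omega$. The cost at the worst frequency is
$$\Gamma=\Gamma(n,\epsilon,Q)=\max_{\omega>0}\Big(\frac\omega Q-\epsilon\Big)\Delta(\omega)=\frac nQ\,\gamma\Big(\frac{\epsilon Q}n\Big),\qquad \gamma(t)=\max_{s>0}\,(s-t)\ln(1+s^{-2}).$$
Taking $s=1+2t$ gives $\gamma(t)\ge1/(4+4t)$. The inequality $\ln(1+u^2)\le\min\{u,u^2\}$ gives $\gamma(t)\le\min\{1,1/(4t)\}$. Hence $\Gamma$ has order $n^2/(Q(n+\epsilon Q))$, and $\Gamma\sim n^2/(4\epsilon Q^2)$ when $\epsilon Q/n\to\infty$.

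**Theorem 4.** For every $\eta\in(0,1)$, there is a constant $C_\eta$ such that, whenever $Q\ge C_\eta$ and $1\le L\le n/2$,
$$(1-\eta)\max\{L,\Gamma\}-C_\eta\ \le\ \ln K(n,\epsilon,Q)\ \le\ (1+\eta)\max\{L,\Gamma\}+C_\eta.$$
For $Q\ge C_\eta$, the bound $\ln K(n,\epsilon,Q)\ge(1-\eta)\Gamma-C_\eta$ holds for all $n\geq 1$ and $\epsilon\ge0$.

The proof is in Appendix E. The theorem tells us how much resonance can be removed while the condition number stays polynomial.

**Corollary 1.** Fix $\epsilon>0$ and $p>2$, and let $\gamma_0=\gamma(0)\approx0.805$. As $n\to\infty$,
$$\inf\{Q:K(n,\epsilon,Q)\le n^p\}\sim\frac{\gamma_0\,n}{p\ln n}.$$

*Proof.* Fix $t>0$ and take $Q=tn/\ln n$. Then $L\sim2\ln n$ and $\Gamma\sim(\gamma_0/t)\ln n$. By Theorem 4, $\ln K(n,\epsilon,Q)/\ln n\to\max\{2,\gamma_0/t\}$. This limit is below $p$ if $t>\gamma_0/p$ and above $p$ if $t<\gamma_0/p$. Since $K$ is nonincreasing in $Q$, the claim follows. ∎

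Under these budgets, PTD can lower the quality factor from the order $n^2$ of S4D to order $n/\ln n$, but no further.

### 4.3 Real poles

Some architectures, such as Mamba [8], use real diagonal state matrices. Since $A_H$ has the real spectrum $\{-1,\dots,-n\}$, one might hope to regularize it while keeping the spectrum real. This has an exponential cost.

**Theorem 5.** Let $0\le\epsilon\le n^2$ and $m=\min\{n,n^2/\epsilon\}$. Then
$$cm-C\le\ln K(n,\epsilon,0)\le Cm.$$
Moreover, for every sequence $0\le\epsilon_n=o(n)$,
$$\lim_{n\to\infty}K(n,\epsilon_n,0)^{1/n}=3+2\sqrt2.$$

The proof is in Appendix F. The last statement includes $\epsilon_n=0$. So a perturbation of norm $o(n)$ that keeps the poles real and negative cannot lower the exponential rate at all.

## 5 Comparison with numerical results and discussion

The appendix of [15] reports 35 numerically optimized pairs $(\epsilon,\kappa)$ with $8\le n\le128$. It makes two observations. First, $\kappa$ appears to depend on $n$ only through $\epsilon/\|A_H\|$. Second, the dependence fits a power law with exponent about $-0.87$.

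Theorem 3 proves the first observation up to constants. It also shows that the second cannot persist for large $L$. The function $n^2/(\epsilon L)$ has logarithmic slope $-(1-1/L)$ in $\epsilon$, which equals $-0.87$ near $L=7.7$ and tends to $-1$. The following table compares the extreme entries from [15] with our formula.

| $n$ | $\epsilon$ | reported $\kappa$ | $\kappa\,\epsilon L/n^2$ |
|---|---|---|---|
| 8 | 2.81 | 4.40 | 0.60 |
| 8 | 0.0145 | 296 | 0.56 |
| 128 | 93.7 | 23.4 | 0.69 |
| 128 | 0.665 | 1910 | 0.78 |

For all 35 entries, the ratio lies between $0.56$ and $0.79$. This includes some entries with small $n$ that fall outside the range of Theorem 3.

Our results concern the state matrix at initialization, with the state size kept equal to $n$. They make no claim about training. A lightly damped pole also need not produce a spike for every output matrix, because modes can cancel. The matrix $E_\rho$ is complex, as [15] permits, and we have not optimized the universal constants. We do not determine the leading constant in Theorem 3, or that of $\ln K(n,\epsilon,Q)$ for bounded $Q$ outside the case $Q=0$, $\epsilon=o(n)$.

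# Appendix

Appendix A proves Lemma 1. Appendices B and C prove the damping bound and the matching construction. Appendices D, E, and F prove the three trade-offs of section 4.

## A Proof of Lemma 1

(a) Since $z-T=z+T^\top-bb^\top$, the matrix determinant lemma gives $\Theta=1-b^\top k$. The same matrix identity gives $(z-T)k=\Theta b$, and differentiation gives $\Theta'=\ell^\top k$. Taking real parts in $k^*(z+T^\top)k=k^*b$ yields
$$2x\|k\|^2+|1-\Theta|^2=2\,\mathrm{Re}(1-\Theta),$$
which is the norm formula.

Next, $\frac d{dt}\|e^{-tT}f\|^2=-|b^\top e^{-tT}f|^2$, so the function $f^*e^{-tT^\top}b$ has $L^2(0,\infty)$-norm $\|f\|$. Its Laplace transform is $f^*k$, and Plancherel's theorem gives the integral formula. For $\ell$, exchange $T$ and $T^\top$.

(b) We have $-\ln|\Theta(z)|=\sum_j\operatorname{artanh}t_j$, where $t_j=2a_jx/(a_j^2+|z|^2)\le x/|z|$. Now use $t\le\operatorname{artanh}t\le t/(1-t^2)$.

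(c) All claims but the last hold term by term. The sum $D(t)$ is a Riemann sum with unit step for $\int_0^n2a\,(a^2+t^2)^{-1}da=\Delta(t)$. The integrand has total variation at most $2/t$.

(d) The determinant lemma gives $\det(z-N)=\frac12(1+\Theta(z))\det(z+T^\top)$. Together with $\Theta(-z)=1/\Theta(z)$, this proves the identity. The eigenvalues of $N$ are thus the solutions of $\Theta(i\nu)=-1$. The function $\Theta(i\nu)$ has modulus one, and its argument has derivative $-D(\nu)<0$. The count follows. ∎

## B Proof of Theorem 1

We localize a determinant by a Schur complement and count its zeros with Green's formula. Both tools are standard in non-self-adjoint spectral theory; see [14] for the first. We also need a standard estimate from potential theory.

**Lemma 2.** Let $f$ be analytic on $\mathbb D(i\omega,4Y)$, with $|f|\le e^B$ there and $|f(i\omega-Y)|\ge e^{-B}$. Then for $|x|\le Y$,
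$$\int_{\omega-Y}^{\omega+Y}\big|\ln|f(x+iy)|\big|\,dy\le CBY.$$

*Proof.* By the Riesz decomposition, $B-\ln|f|$ is a nonnegative harmonic function plus the sum of the Green functions $G(\cdot,\zeta)$ of the disk over the zeros $\zeta$ of $f$. Its value at $z_*=i\omega-Y$ is at most $2B$. It suffices to bound the average of each summand over the segment by $C$ times its value at $z_*$.

Harnack's inequality does this for the harmonic part and for the zeros with $|\zeta-i\omega|\ge3Y$. For the other zeros, $G(z_*,\zeta)\ge c$, and the average is at most $C$ because the logarithm is integrable. ∎

*Proof of Theorem 1.* Let $M=-(A_H+\overline E)=T+F$, where $\|F\|\le\epsilon_1:=\epsilon+\frac12$. Its eigenvalues are $-\overline\lambda$ for $\lambda\in\Lambda(A_H+E)$, and it has the same eigenvector condition number $\kappa$. Set
$$D_0=D(\omega),\qquad Y=\tau\omega,\qquad X=\tau^2\omega.$$
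By hypothesis, $M$ has no eigenvalue $\mu$ with $\mathrm{Re}\,\mu<h$ and $|\mathrm{Im}\,\mu-\omega|<2Y$. We will show that
$$\ln\kappa\ge\big((1-C\tau)h-\epsilon_1\big)D_0-\ln(C/\tau).\tag{3}$$
This implies the theorem. Indeed, the theorem is trivial unless $0\le(1-C\tau)h-\epsilon\le\omega$, and Lemma 1(c) gives $D_0\le16$ and $\omega|D_0-\Delta(\omega)|\le2$.

For large $C$, inequality (3) is trivial unless
$$\tau\le1/100,\qquad hD_0\ge1,\qquad\epsilon_1\le(1-2\tau)h,$$
so we assume these. Then $\epsilon_1\le h\le\tau^2X=\tau^3Y$ and $D_0Y\ge\tau^{-3}$.

Let $M'=N+F=M-\frac12bb^\top$. Its eigenvalues lie in the strip $|\mathrm{Re}\,z|\le\epsilon_1$. Define
$$g(z)=\frac{\det(z-M)}{\det(z-M')}=1+\tfrac12b^\top(M'-z)^{-1}b.$$

**Bound $g$ to the left of the strip.** If $\mathrm{Re}\,z<-\epsilon_1$, then $M'-z$ has a positive definite Hermitian part. Hence $\mathrm{Re}\,g(z)\ge1$, and
$$|g(z)|\ge1\qquad(\mathrm{Re}\,z<-\epsilon_1).\tag{4}$$

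Now let $\mathrm{Re}\,z=-2h$ and $|\mathrm{Im}\,z-\omega|\le Y$. Then $D(|z|)\ge D_0/2$, so $|\Theta(-z)|\le e^{-1}$ by Lemma 1(b). By Lemma 1(d), the number $g_0=1+\frac12b^\top(N-z)^{-1}b$ satisfies $|g_0|\le4$. Therefore
$$2h\|(N-z)^{-1}b\|^2=2\,\mathrm{Re}(g_0-1)\le6.$$
The same bound holds for the adjoint resolvent, because $N$ is normal. Since $\|(N-z)^{-1}F\|\le\frac12$, the resolvent identity gives $|g-g_0|\le\frac12\cdot2\epsilon_1\cdot3/h\le3$. Thus
$$|g(z)|\le7\qquad(\mathrm{Re}\,z=-2h,\ |\mathrm{Im}\,z-\omega|\le Y).\tag{5}$$

**Localize the determinants.** Split $\mathbb C^n$ into two orthogonal spectral subspaces of $N$. Block $0$ contains the eigenvalues $i\nu$ with $|\nu-\omega|\le6Y$, and block $1$ contains the rest. By Lemma 1(c,d), the dimension $m$ of block $0$ satisfies $1\le m\le CD_0Y$.

For $z\in\mathbb D(i\omega,4Y)$, we have $\|(z-M'_{11})^{-1}\|\le1/Y$. Hence the following functions are analytic on this disk:
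$$d_0=\frac{\det(z-N_{00})}{Y^m},\qquad d_1=\frac{\det(z-M')}{Y^m\det(z-M'_{11})},\qquad d_2=\frac{\det(z-M)}{Y^m\det(z-M'_{11})}.$$
Their zeros in the disk are the eigenvalues of $N$, $M'$, and $M$ there, respectively, and $g=d_2/d_1$. Taking a Schur complement gives $d_1=Y^{-m}\det S$, where
$$S=z-N_{00}-\widehat F,\qquad\widehat F=F_{00}+F_{01}(z-M'_{11})^{-1}F_{10},\qquad\|\widehat F\|\le2\epsilon_1.$$
In particular, $\|S\|\le12Y$ and $|d_0|,|d_1|\le12^m$.

To bound $d_2$, write
$$\det(z-M)=\det\begin{bmatrix}z-M'&b\\ b^\top/2&1\end{bmatrix}$$
and eliminate block $1$. This gives $Y^md_2=w\det S-v^\top\operatorname{adj}(S)\,u$ with $\|u\|\le2n$, $\|v\|\le n$, and $|w|\le1+n^2/Y$. So $|d_2|\le12^m(1+2n^2/Y)$. Since $D_0\ge n^2/(17\omega^2)$, we have $n^2/Y\le17\tau^{-2}D_0Y\le17(D_0Y)^2$. It follows that $\ln|d_j|\le CD_0Y$ for $j=0,1,2$.

At $z=i\omega-Y$, all singular values of $z-N_{00}$ and of $S$ are at least $Y/2$. With (4), this gives $|d_j|\ge2^{-m}$ at that point. Thus Lemma 2 applies to all three functions with $B=CD_0Y$.

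**Average over frequencies.** Fix a smooth probability density $\varphi$ supported in $[\omega-Y,\omega+Y]$, with $|\varphi'|\le CY^{-2}$ and $|\varphi''|\le CY^{-3}$. Define the continuous functions
$$U_j(x)=\int\ln|d_j(x+iy)|\,\varphi(y)\,dy,\qquad|x|\le Y.$$
Let $\psi$ be continuous, piecewise linear, and supported in $(-Y,Y)$. The Laplacian of $\ln|d_j|$ is $2\pi$ times the counting measure of the zeros of $d_j$. We test it against $\psi(x)\varphi(y)$, which is justified by mollifying $\psi$, and bound the term containing $\varphi''$ by Lemma 2. This gives
$$\int U_j\,\psi''=2\pi\sum_{d_j(\zeta)=0}\psi(\mathrm{Re}\,\zeta)\,\varphi(\mathrm{Im}\,\zeta)+\mathcal O\Big(\frac{D_0}Y\int|\psi|\Big).\tag{6}$$

**Count the eigenvalues of $M'$.** For $j=0,1$, let $P_j=2\pi\sum_{d_j(\zeta)=0}\varphi(\mathrm{Im}\,\zeta)$. Lemma 1(c,d) and integration by parts give
$$P_0=\int\varphi D+\mathcal O(1/Y)=(1+\mathcal O(\tau))D_0.$$
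In (6), take the trapezoid $\psi$ that equals $X$ on $[-X,X]$ and vanishes outside $[-2X,2X]$. All zeros of $d_0$ and $d_1$ satisfy $|\mathrm{Re}\,\zeta|\le X$, so for $j=0,1$,
$$U_j(-2X)-U_j(-X)-U_j(X)+U_j(2X)=XP_j+\mathcal O(D_0X^2/Y).$$
On the other hand, $d_1/d_0=\det(I-(z-N_{00})^{-1}\widehat F)$. For $|\mathrm{Re}\,z|\ge X$, we have $\|(z-N_{00})^{-1}\widehat F\|\le2\tau^2$. Hence $|U_1-U_0|\le4m\tau^2\le C\tau D_0X$ at the four points above. We conclude that
$$P_1=(1+\mathcal O(\tau))D_0.\tag{7}$$

**Show that $g$ is small to the right of the strip.** Let $x_*=(1-\tau)h$. Take $\psi(x)=x_*-x$ on $[-2h,x_*]$. Let $\psi$ be linear on $[-4h,-2h]$ and zero outside $[-4h,x_*]$. Then
$$\psi''=\beta\delta_{-4h}-(1+\beta)\delta_{-2h}+\delta_{x_*}\quad\text{for some }\beta\in[1,3/2].$$
By hypothesis, the zeros of $d_2$ contribute nothing to (6). At each zero of $d_1$, we have $\psi\ge x_*-\epsilon_1$. So $U=U_2-U_1$, which is the average of $\ln|g|$, satisfies
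$$U(x_*)+\beta U(-4h)-(1+\beta)U(-2h)\le-(x_*-\epsilon_1)P_1+CD_0h^2/Y.$$
By (4) and (5), $U(-4h)\ge0$ and $U(-2h)\le\ln7$. Using (7), we find a point $z=x_*+iy$ with $|y-\omega|\le Y$ and
$$\ln|g(z)|\le-\big((1-C\tau)h-\epsilon_1\big)D_0+C.\tag{8}$$

**Pass to the condition number.** Let $W=(z-M')^{-1}$ at this point. Then $\|W\|\le1/(x_*-\epsilon_1)\le1/(\tau h)$. Also $\operatorname{dist}(z,\Lambda(M))\ge\tau h$. The Sherman–Morrison formula and (1) give
$$\frac{\|Wb\|\,\|W^*b\|}{2|g(z)|}=\|(z-M)^{-1}-W\|\le\frac{2\kappa}{\tau h}.$$
If $|g(z)|\le\frac12$, then
$$1\le2\,\mathrm{Re}(1-g(z))=\mathrm{Re}\,b^\top Wb\le(x_*+\epsilon_1)\|Wb\|^2\le2h\|Wb\|^2,$$
and the same holds for $W^*b$. Hence $1/|g(z)|\le8\kappa/\tau$. This bound is also true if $|g(z)|>\frac12$. Combining it with (8) proves (3). ∎

## C Proof of Theorem 2

Besides Koebe's theorems, we use the following two results.

* **Hayman–Wu theorem** [9]. If $\Phi$ is univalent on a disk of radius $r$, then the preimage under $\Phi$ of any straight line has length at most $Cr$.
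* **Carleson's embedding theorem** [4, Chapter II]. Suppose that a measure $\sigma$ on the right half-plane gives mass at most $C_0r$ to every box $\{0<\mathrm{Re}\,z\le r,\ |\mathrm{Im}\,z-y_0|\le r\}$. Then $\int|f|^2d\sigma\le CC_0\int_{\mathbb R}|f(iy)|^2dy$ for all $f$ in the Hardy space $H^2$.

**Lemma 3.** All critical points of $\Theta$ are real. For $0<\rho<1$, the part of the level set $\{|\Theta|=\rho\}$ in any disk of radius $r$ has length at most $Cr$.

*Proof.* In the upper half-plane,
$$\frac{z\Theta'(z)}{\Theta(z)}=\sum_j\Big(\frac{a_j}{z-a_j}+\frac{a_j}{z+a_j}\Big)$$
has negative imaginary part. By symmetry, this proves the first claim.

It also shows that the derivative of $\log\Theta(e^w)$ has negative imaginary part on the convex strip $0<\mathrm{Im}\,w<\pi$. Integrating along segments shows that this function is injective. So $\log\Theta$ is univalent in the upper half-plane, where the level set is the preimage of a vertical line.

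For a disk inside the upper half-plane, the Hayman–Wu theorem gives the length bound. For any other disk, the part in the upper half-plane lies in some $\mathbb D(x_0,2r)$ with $x_0$ real. On that part, the map $(z-x_0-ir)/(z-x_0+ir)$ from the half-plane to the unit disk has derivative of modulus at least $2/(9r)$. We apply the Hayman–Wu theorem on the unit disk and transfer the bound back. The lower half-plane is symmetric, and the level set has only finitely many real points. ∎

*Proof of Theorem 2.* Let $\alpha=i\rho$, $u=R\,\ell(R)$, $v=R\,k(R)$, and $M=T+\alpha uv^\top$. Then $A_H+E_\rho=-M-\frac12I$. By Lemma 1(a), $\|u\|^2,\|v\|^2\le R/2$, which proves the norm bound. The same lemma gives $|\Theta'(R)|\le1/(2R)$.

**Locate the eigenvalues.** A point $z\notin\Lambda(T)$ is an eigenvalue of $M$ exactly when $\alpha H(z)=1$, where
$$H(z)=v^\top(z-T)^{-1}u=R^2\,b^\top(R+T)^{-2}(z-T)^{-1}b.$$
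Partial fractions and Lemma 1(a) give
$$\alpha H(z)-1=\frac{\alpha/\Theta(z)-q(z)}{(1+z/R)^2},\qquad q(z)=(1+z/R)^2+\alpha\Theta(R)-\alpha(z+R)\Theta'(R).\tag{9}$$
For $|z|\le R/100$, we have $|1/q-1|\le1/10$ and $|q'|\le3/R$.

The function $\Theta$ is an $n$-to-one branched covering of the unit disk by the right half-plane. By Lemma 3, its critical values are real. It therefore has $n$ univalent inverse branches $\phi_1,\dots,\phi_n$ on $\mathbb D(\alpha,\rho)$, with disjoint images. If $|z|\ge2n$, then
$$-\ln|\Theta(z)|\le\sum_j\frac{2a_j}{|z|-a_j}\le\frac{2n^2}{|z|}.$$
On the images of the branches, $-\ln|\Theta|\ge\frac12\ln(1/\rho)$. So these images lie in $|z|\le\max\{2n,4n^2/\ln(1/\rho)\}\le R/100$.

It follows that $\zeta\mapsto\alpha/q(\phi_j(\zeta))$ maps the closed disk $\mathcal B=\{|\zeta-\alpha|\le\rho/10\}$ into itself. Let $\zeta_j$ be a fixed point, and set $\mu_j=\phi_j(\zeta_j)$. By (9), the $\mu_j$ are $n$ distinct eigenvalues of $M$. They satisfy
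$$\mathrm{Re}\,\mu_j>0,\qquad0.9\rho\le|\Theta(\mu_j)|\le1.1\rho.$$
Write $\mu_j=x-i\omega$ and suppose that $x\le|\omega|$. Then Lemma 1(b,c) gives
$$\ln(1/\rho)-1\le(1+x^2/\omega^2)\,xD(|\omega|)\le(1+x^2/\omega^2)\,x\Delta(\omega)+4,$$
which is (2).

**Construct a Carleson measure.** Let $w_j=|\Theta(\mu_j)/\Theta'(\mu_j)|=|\zeta_j\phi_j'(\zeta_j)|$. Koebe's one-quarter theorem on $\mathbb D(\zeta_j,0.9\rho)$ gives $w_j\le5\,\mathrm{Re}\,\mu_j\le R/20$.

Consider the arc $\phi_j(\mathcal B\cap\{|\zeta|=\rho\})$. By Koebe's distortion theorem, it has length at least $cw_j$ and lies within distance $Cw_j$ of $\mu_j$. These $n$ arcs are disjoint subsets of $\{|\Theta|=\rho\}$. If $\mu_j$ lies in a given box of size $r$, then $w_j\le5r$, so all the corresponding arcs lie in one disk of radius $Cr$.

By Lemma 3, the measure $\sum_jw_j\delta_{\mu_j}$ gives the box mass at most $Cr$. In particular, $\sum_jw_j\le CR$. Carleson's theorem and Lemma 1(a) now give
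$$\sum_jw_j\big(|f^*k(\mu_j)|^2+|f^*\ell(\mu_j)|^2\big)\le C\|f\|^2,\qquad f\in\mathbb C^n.\tag{10}$$

**Bound the eigenvector matrix.** Right and left eigenvectors for $\mu_j$ are $(\mu_j-T)^{-1}u$ and $(\mu_j-T^\top)^{-1}v$. After multiplication by $(1+\mu_j/R)\Theta(\mu_j)$, they become
$$p_j=k(\mu_j)+\Theta(\mu_j)\,\ell(R),\qquad r_j=\ell(\mu_j)+\Theta(\mu_j)\,k(R).$$
Differentiating (9) at $\mu_j$, we obtain
$$c_j:=r_j^\top p_j=-(1+\mu_j/R)^2\,\Theta(\mu_j)^2H'(\mu_j)=\Theta'(\mu_j)+\Theta(\mu_j)^2q'(\mu_j)/\alpha.$$
The last term has modulus at most $3.3\,(w_j/R)\,|\Theta'(\mu_j)|\le\frac12|\Theta'(\mu_j)|$. Hence $1/|c_j|\le3w_j/\rho$.

Let $V$ have columns $p_j/\sqrt{c_j}$. Then $V^{-1}$ has rows $r_j^\top/\sqrt{c_j}$. For a unit vector $f$, (10) gives
$$\|V^*f\|^2\le\frac6\rho\sum_jw_j\Big(|f^*k(\mu_j)|^2+\frac{\rho^2}R\Big)\le\frac C\rho.$$
The same argument gives $\|V^{-1}\|^2\le C/\rho$. Thus $\kappa_{\rm eig}(M)\le C/\rho$. ∎

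## D Proof of Theorem 3

**Upper bound.** Apply Theorem 2 with $\rho=Le^{-L}/500$. Then $\ln(1/\rho)\ge L/2$ and $n\le n^2/(2L)$, so $R\le1000n^2/L$. Hence $\|E_\rho\|\le n^2e^{-L}=\epsilon$, and the condition number is at most $Ce^L/L=Cn^2/(\epsilon L)$.

**Lower bound.** Let $\|E\|\le\epsilon$, and let $V$ be an eigenvector matrix of $A_H+E$, with condition number $\kappa$. It also diagonalizes $M=T-E$. In this part, set $R=n^2/(2L)$, so that $R\ge n$ and $R>\epsilon$. We must show that $\kappa\ge cR/\epsilon$.

By concavity, $\ln(1+t/1.05^2)\ge0.64\,t$ on $[0,1]$. For $|z-R|\le R/20$, Lemma 1(b,c) therefore gives
$$-\ln|\Theta(z)|\ge0.95R\,D(1.05R)\ge0.6\,n^2/R-2\ge L-2.$$
So $|\Theta|\le8\epsilon/n^2\le4\epsilon/R$ on this disk. By Cauchy's estimate, $|\Theta'(z)|\le160\epsilon/R^2$ for $|z-R|\le R/40$.

First, suppose that $M$ has no eigenvalue within $R/40$ of $R$. Since $\|b\|\le(R+\|T\|)\|k(R)\|\le2n^2\|k(R)\|$, we have
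$$\|(R-M)k(R)\|\le|\Theta(R)|\,\|b\|+\epsilon\|k(R)\|\le17\epsilon\|k(R)\|.$$
By (1), $\kappa\ge R/(680\epsilon)$.

Now suppose that $\mu$ is such an eigenvalue, and let $x=\mathrm{Re}\,\mu$. Normalizing a column of $V$ and the matching row of $V^{-1}$ gives unit right and left eigenvectors $p$ and $r$ with $|r^\top p|\ge1/\kappa$. The eigenvalue equation can be written as $(\mu+T^\top)p=(b^\top p)b-Ep$, and there is a similar equation for $r$. Since $\|(\mu+T^\top)^{-1}\|\le1/x$, we get
$$\|p-(b^\top p)k(\mu)\|\le\epsilon/x,\qquad\|r-(b^\top r)\ell(\mu)\|\le\epsilon/x.$$
Moreover, $|b^\top p|^2=2\,\mathrm{Re}\,p^*Tp\le2(x+\epsilon)$, and likewise for $r$. Using $\ell^\top k=\Theta'$, we conclude that
$$\frac1\kappa\le|r^\top p|\le2(x+\epsilon)|\Theta'(\mu)|+\frac{2\epsilon}x+\frac{\epsilon^2}{x^2}\le\frac{C\epsilon}R.\qquad∎$$

## E Proof of Theorem 4

**Lower bound.** Let $\omega=sn$ attain the maximum that defines $\Gamma$, and let $t=\epsilon Q/n$. The first-order condition is
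$$\frac{s-t}s=\frac{1+s^2}2\ln(1+s^{-2}).$$
The right side is at least $1/2$, so $(\omega/Q)\Delta(\omega)\le2\Gamma$. The left side is at most $1$, so $\ln(1+s^{-2})\le2$ and $\omega\ge n/4$.

Let $\tau<1/2$, $Q\ge\tau^{-4}$, and $h=(1-2\tau)\omega/Q$. Any stable $A_H+E$ with quality factor at most $Q$ satisfies the hypothesis of Theorem 1. Hence
$$\ln K(n,\epsilon,Q)\ge(1-C\tau)\Gamma-\ln(C/\tau).$$
Taking $\tau$ to be a small multiple of $\eta$ proves the last claim of the theorem. If $1\le L\le n/2$, then Theorem 3 also gives $\ln K(n,\epsilon,Q)\ge L-\ln L-C\ge(1-\eta)L-C_\eta$.

**Upper bound.** Let $0<\sigma<1/2$ and $Q\ge1$. By concavity, $\Delta((1-\sigma)\omega)\le(1-\sigma)^{-2}\Delta(\omega)$. Rescaling $\omega$ in the definition of $\Gamma$ then gives $\Gamma(n,(1-\sigma)\epsilon,Q)\le\Gamma/(1-\sigma)$. Choose $\rho$ and $E$ by
$$\ln\frac1\rho=\max\Big\{\frac{1+Q^{-2}}{1-\sigma}\,\Gamma+6,\ L+\ln\frac{400}\sigma\Big\},\qquad E=E_\rho-(1-\sigma)\epsilon I.$$
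In Theorem 2, we have $R\le800n^2$. So $\|E_\rho\|\le\sigma\epsilon$ and $\|E\|\le\epsilon$. The matrix $A_H+E$ is stable, and its eigenvector condition number is at most $C/\rho$.

Suppose that an eigenvalue $-\frac12-(1-\sigma)\epsilon-x+i\omega$ violates the bound $Q$. Then $0<x<|\omega|/Q-(1-\sigma)\epsilon$, and (2) gives
$$\ln(1/\rho)-5\le(1+Q^{-2})\,\Gamma(n,(1-\sigma)\epsilon,Q).$$
This contradicts the choice of $\rho$. Thus $\ln K(n,\epsilon,Q)\le\ln(1/\rho)+C$. Taking $\sigma=\eta/4$ and $Q^2\ge4/\eta$ completes the proof. ∎

## F Proof of Theorem 5

**Lower bound.** Use Theorem 4 with $\eta=1/2$ and the universal constant $Q_0=C_{1/2}$. It gives
$$\ln K(n,\epsilon,0)\ge\ln K(n,\epsilon,Q_0)\ge\tfrac12\Gamma(n,\epsilon,Q_0)-C\ge cm-C.$$

**Upper bound for $\epsilon\le8n$.** Take $E=0$. By Lemma 1(a), $k(a_j)$ and $\ell(a_j)$ are right and left eigenvectors of $T$. With $r=j-1$, the corresponding summand in (1) is
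$$\frac1{2a_j|\Theta'(a_j)|}=\prod_{l\ne j}\frac{l+j-1}{|l-j|}=\frac{n-r}{2r+1}\binom nr\binom{n+r}r.$$
For $t>1$, we have $\binom nr\le(1+t)^nt^{-r}$ and $\binom{n+r}r\le t^r(1-1/t)^{-n}$. Taking $t=1+\sqrt2$ and summing over $j$ gives
$$\kappa_{\rm eig}(A_H)\le n^2(3+2\sqrt2)^n.\tag{11}$$
This suffices because $m\ge n/8$.

**Upper bound for $8n<\epsilon\le n^2$.** Now each $b_j^2$ is less than $\epsilon/4$. Greedily partition the indices into consecutive blocks $J_1,\dots,J_d$ whose weights $\beta_i^2=\sum_{j\in J_i}b_j^2$ are at most $\epsilon/2$, with all but the last at least $\epsilon/4$. Then $d\le5n^2/\epsilon$. Let $e_i$ be the normalized restriction of $b$ to $J_i$, and set
$$M=\sum_{i>l}\beta_i\beta_l\,e_ie_l^\top+\frac\epsilon{2d}\sum_{i=1}^di\,e_ie_i^\top.$$
The first sum is $T$ with its diagonal blocks removed, and each removed block has norm at most $\epsilon/2$. Thus $\|M-T\|\le\epsilon$, and $-M-\frac12I$ has real negative eigenvalues.

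In an orthonormal basis, $2dM/\epsilon$ is the direct sum of a zero matrix and a $d\times d$ triangular matrix. The latter has diagonal $1,\dots,d$ and off-diagonal entries of modulus at most $d$. Normalize its $i$th right and left eigenvectors to have $i$th entry $1$, so that their product is $1$. Forward and back substitution bound their $1$-norms by $\prod_{l=1}^d(1+d/l)\le4^d$. By (1), $\kappa_{\rm eig}(M)\le d\,16^d\le e^{Cm}$.

**The exact rate.** The upper bound is (11). For the lower bound, let $\|E_n\|\le\epsilon_n=o(n)$. Suppose that $M_n=T-E_n$ has real spectrum and eigenvector condition number $\kappa_n$. Let $\sigma_n$ be the empirical eigenvalue distribution of $M_n/n$.

Fix a non-real $z$ with $\mathrm{Re}\,z>0$. Since $\|(nz+T)^{-1}\|\le1/(n\,\mathrm{Re}\,z)$, the resolvent identity gives
$$\int\frac{d\sigma_n(t)}{z+t}=\operatorname{tr}(nz+T)^{-1}+o(1)\longrightarrow\int_0^1\frac{dt}{z+t}.$$
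By the continuity theorem for Stieltjes transforms, $\sigma_n$ converges weakly to the uniform distribution on $[0,1]$.

The same resolvent bound shows that both $|\det(nz+M_n)|$ and $|\det(nz+T^\top+E_n)|$ equal $e^{o(n)}|\det(nz+T)|$. Therefore
$$\frac1n\ln\left|\frac{\det(nz+T^\top+E_n)}{\det(nz-M_n)}\right|=\int\ln\left|\frac{z+t}{z-t}\right|d\sigma_n(t)+o(1)\longrightarrow G(z):=\int_0^1\ln\left|\frac{z+t}{z-t}\right|dt,$$
because the integrand is bounded and continuous on $\mathbb R$.

Since $T^\top+E_n=bb^\top-M_n$, the ratio of determinants equals $1+b^\top(nz-M_n)^{-1}b$. By (1), its modulus is at most $1+n\kappa_n/|\mathrm{Im}\,z|$. Hence $\liminf n^{-1}\ln\kappa_n\ge G(z)$. For real $x\in(0,1)$, direct integration gives
$$G(x)=\ln\frac{1+x}{1-x}+x\ln\frac{1-x^2}{x^2}.$$
Letting $z\to1/\sqrt2$ and applying Fatou's lemma, we obtain $\liminf n^{-1}\ln\kappa_n\ge\ln(3+2\sqrt2)$. ∎
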